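# The Gap of the Antenna-Subset Capacity Bound for Amplitude-Constrained Vector Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Favano, Ferrari, Magarini and Barletta bounded the capacity of an invertible vector Gaussian channel with a Cartesian product constraint by a sum of sub-channel capacities plus a log-determinant term. The amount by which this bound can be improved is determined here up to constant factors. It has the order of the same log-determinant term, evaluated with the noise correlations between sub-channels halved. The sub-regions must be compact and of positive volume, with optimal sub-channel inputs that do not lie in a hyperplane. Per-antenna constraints always meet these conditions. The constants depend on the noise-normalized sub-regions, and hence on the sub-channel signal-to-noise ratios (SNRs). They do not depend on the number of subsets or on the noise correlation, which may be arbitrarily close to singular. For weakly coupled antennas with a common SNR in the constant-envelope regime, the exact constant is also found, uniformly in the number of antennas.

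## I. Introduction

A transmitter whose power amplifiers feed disjoint groups of antennas must keep its signal in a Cartesian product of bounded regions. Even for one amplifier, no general closed form is known for the capacity. Smith [1] characterized the optimal input of the scalar channel, and his analysis was extended to the quadrature channel in [2] and to balls of any dimension in [3]. The amplitudes for which a single sphere is optimal are found in [4].

For general channel matrices, upper bounds and an entropy power inequality (EPI) lower bound are given in [5]. The sphere packing bound of [6] meets the EPI bound as the SNR grows. At the other extreme, [7] treats channels with memory in the limit of a vanishing signal.

The closest work is that of Favano, Ferrari, Magarini and Barletta [8], which builds on [9, App. F]. For $K$ antenna subsets, they prove

$$C\le \overline C=\sum_{i=1}^K C_i+F,\qquad F=\frac12\log\frac{\det \mathsf D_0}{\det \mathsf D}.\tag{1}$$

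Here $\mathsf D$ is the noise covariance after channel inversion, $\mathsf D_0$ is its block-diagonal part, and the $C_i$ are the capacities of the resulting sub-channels. They show that the gap $\overline C-C$ vanishes at high SNR, and observe that it is zero for diagonal channels. Independent inputs give $C\ge\sum_iC_i$, an instance of the principle that memory increases capacity [10]. Thus the gap lies between $0$ and $F$, but these results do not determine its size at finite SNR.

### Contributions

We show that the gap is governed by

$$\Phi=\frac12\log\frac{\det \mathsf D_0}{\det\big((\mathsf D+\mathsf D_0)/2\big)}.\tag{2}$$

Suppose that the sub-regions are compact and of positive volume, and that no optimal sub-channel input lies in a hyperplane. Then

$$\overline C-c_2\Phi\le C\le\overline C-c_1\Phi.\tag{3}$$

The positive constants $c_1,c_2$ depend only on worst-case parameters of the noise-normalized sub-regions. They do not depend on $K$ or on the correlation between sub-channels.

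The upper bound in (3) strictly improves (1) for every coupled channel. The lower bound shows that no other argument can improve (1) by more than a constant multiple of this amount. It can locate the capacity within a constant when $F$ is arbitrarily large and the EPI bound is off by a multiple of the dimension.

For per-antenna constraints with a common SNR in the constant-envelope regime, we also find the exact limit of $(\overline C-C)/F$ under weak coupling. This shows that our $c_1$ has the optimal order at low SNR for real antennas. We do not determine the optimal order of $c_1$ and $c_2$ at high SNR.

### Paper Organization

Sec. II normalizes the channel and expresses the gap through a divergence. Sec. III proves the two bounds in (3). Sec. IV treats the per-antenna constraint, and Sec. V concludes.

### Notation

Logarithms are natural. We write $h$ for differential entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. The identity matrix is $\mathsf I$, and $\nabla f$ is the Jacobian of a vector field $f$. The letter $G$ denotes a standard Gaussian vector independent of the input. MMSE stands for minimum mean square error. The positive constant $c$ may change from line to line, and its dependence is stated in each proof.

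## II. Channel Model

Consider the real channel $Y_0=\mathsf HX_0+\sigma_zG$, where $\mathsf H$ is a known invertible $N\times N$ matrix. The input lies in $\mathcal X_1\times\dots\times\mathcal X_K$, where $\mathcal X_i\subset\mathbb R^{N_i}$ is compact. The capacity is $C=\max I(X_0;Y_0)$.

Let $\mathsf D=\sigma_z^2\mathsf H^{-1}\mathsf H^{-T}$, with diagonal blocks $\mathsf D_i$, and let $\mathsf D_0=\mathrm{diag}(\mathsf D_1,\dots,\mathsf D_K)$. Multiplying the output by $\mathsf D_0^{-1/2}\mathsf H^{-1}$ gives the equivalent channel

$$Y=X+Z,\qquad X_i\in\mathcal S_i=\mathsf D_i^{-1/2}\mathcal X_i,\qquad Z\sim\mathcal N(0,\Sigma).$$

Here $\Sigma=\mathsf I+\mathsf R$, and the diagonal blocks of $\mathsf R$ are zero.

Let $\lambda_k$ be the eigenvalues of $\Sigma$, and put $\psi(t)=t-\log(1+t)$. Since $\operatorname{tr}\mathsf R=0$,

$$F=\frac12\sum_k\psi(\lambda_k-1),\qquad \Phi=\frac12\sum_k\psi\Big(\frac{\lambda_k-1}2\Big).\tag{4}$$

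In particular, $\Phi=0$ if and only if $\mathsf H^T\mathsf H$ is block diagonal.

Let $\mu_i$ be an optimal input law for the sub-channel $X_i+G$. Let $q_i$ be its output density and $h_i$ the entropy of $q_i$, so that $C_i=h_i-\frac{N_i}2\log 2\pi e$. Define

$$\ell_i=-\log q_i-h_i,\qquad \kappa_i(x)=-\mathbb E\,\ell_i(x+G).$$

The Karush–Kuhn–Tucker conditions [1], [11] state that $\kappa_i\ge0$ on $\mathcal S_i$ and that $\kappa_i=0$ on the support of $\mu_i$.

We have $\overline C=\sum_ih_i-h(Z)$. Hence the *deficit* of any admissible input satisfies

$$\Delta\triangleq\overline C-I(X;Y)=\sum_ih_i-h(Y)=\mathrm{KL}\Big(P_Y\Big\|\prod_iq_i\Big)+\sum_i\mathbb E\,\kappa_i(X_i).\tag{5}$$

The gap $\overline C-C$ is the least possible deficit.

Our constants involve four parameters $d,A,\delta,m$, chosen so that for every $i$,

$$N_i\le d,\qquad \sup_{x\in\mathcal S_i}|x|\le A,\qquad h_i-\log\mathrm{Vol}(\mathcal S_i)\le\delta,$$

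$$\mathbb E\,\mathrm{Cov}\big(X_i\mid X_i+G/\sqrt2\big)\succeq m\mathsf I\quad\text{for }X_i\sim\mu_i.$$

Necessarily $m\le1/2$. We can take $m>0$ exactly when no $\mu_i$ lies in a hyperplane, because every posterior has the same support as $\mu_i$. None of the four parameters involves $\mathsf R$.

## III. Main Results

By (5), an input has small deficit only if its outputs are nearly independent and it nearly stays in the zero sets of the $\kappa_i$. We first show that these two requirements conflict. We then construct an input whose deficit has the order that this conflict forces.

### A. Upper Bound

The main tool is a test function whose conditional mean vanishes on the optimal support, but which still responds to noise correlation.

**Lemma 1.** *Let $f_i(y)=\ell_i(y)\,y-\nabla\ell_i(y)$ and $L=1+A$. For all $x\in\mathcal S_i$,*

$$0\le\kappa_i(x)\le d,\qquad \mathbb Ef_i(x+G)=-\kappa_i(x)\,x,$$

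$$\mathbb E|f_i(x+G)|^4+\mathbb E\|\nabla f_i(x+G)\|_F^4\le cL^4,$$

*where $c$ depends only on $d$. Moreover, $\mathbb E_{q_i}f_i=0$, and $\mathbb E_{q_i}\nabla f_i$ is symmetric and at least $m\mathsf I$.*

The pointwise estimates on $v$ below adapt the scalar argument of [12, Lemma 2].

*Proof.* Drop the index and put $n=N_i$. For the posterior of $X\sim\mu$ given $X+G=y$, differentiation gives

$$\nabla\ell(y)=y-\mathbb E[X|y],\qquad\nabla^2\ell(y)=\mathsf I-\mathrm{Cov}(X|y)\preceq\mathsf I.\tag{6}$$

Let $y_0$ minimize $\ell$. By (6), $\mathbb E[|X-y_0|^2\mid y_0]\le n$ and $\ell(y)\le\ell(y_0)+|y-y_0|^2/2$. For $x$ in the support of $\mu$,

$$0=\mathbb E\,\ell(x+G)\le\ell(y_0)+\tfrac12(|x-y_0|^2+n).$$

Averaging over the posterior at $y_0$ gives $v\triangleq\ell+n\ge0$ everywhere. Hence $\kappa\le n$.

Next, $0\le v(y-\nabla v(y))\le v(y)-|\nabla v(y)|^2/2$, so $\sqrt v$ is 1-Lipschitz. For $x\in\mathcal S$ we have $\mathbb Ev(x+G)\le n$, and therefore $\sqrt{v(x+z)}\le2\sqrt n+|z|$. Also,

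$$\mathbb E[e^{t^T(X-y)}\mid y]=e^{|t|^2/2}\frac{q(y+t)}{q(y)}\le e^{|t|^2/2+v(y)}.$$

Averaging over $t\sim\mathcal N(0,\mathsf I/2)$ and using Jensen's inequality gives $\operatorname{tr}\mathrm{Cov}(X|y)\le4v(y)+2n$. Since $\nabla f=\ell\,\mathsf I+y\nabla\ell^T-\nabla^2\ell$, these estimates prove the moment bound.

Gaussian integration by parts gives $\mathbb E[G\ell(x+G)]=\mathbb E\nabla\ell(x+G)$. This proves the formula for $\mathbb Ef(x+G)$, and hence $\mathbb E_qf=0$.

Finally, $\mathbb E_q\ell=0$ and $\mathbb E_q[y\nabla\ell^T]=\mathsf I$. Thus $\mathbb E_q\nabla f=\mathbb E\,\mathrm{Cov}(X|X+G)$. This is at least $m\mathsf I$, because $X+G$ is a degraded version of $X+G/\sqrt2$. ∎

We also use two standard inequalities. For any vector-valued $\phi$,

$$|\mathbb E_P\phi-\mathbb E_Q\phi|^2\le2\,\mathrm{KL}(P\|Q)\big(\mathbb E_P|\phi|^2+\mathbb E_Q|\phi|^2\big).\tag{7}$$

This follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. For 1-Lipschitz $\phi$,

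$$|\mathbb E_P\phi-\mathbb E_{q_i}\phi|^2\le2L^2\,\mathrm{KL}(P\|q_i).\tag{8}$$

Indeed, by Gaussian concentration and Hoeffding's lemma, each unit projection of $\phi$ is sub-Gaussian under $q_i$ with variance proxy $1+A^2$. The Donsker–Varadhan inequality then gives (8).

**Theorem 1.** *If $m>0$, then*

$$C\le\overline C-\frac{m^2}{c_d(1+A)^4}\,\Phi,$$

*where $c_d>0$ depends only on $d$.*

*Proof.* Constants depend only on $d$. Fix an admissible input with deficit $\Delta$, and a partition of $\{1,\dots,K\}$ into sets $\mathcal A$ and $\mathcal B$. Let $V$ be $Y_{\mathcal B}$ minus its mean under $\prod_{j\in\mathcal B}q_j$, and put $\mathsf V=\mathbb EVV^T\succ0$. For $i\in\mathcal A$, set

$$\Delta_i=\mathrm{KL}(P_{Y_iV}\|q_i\otimes P_V)+\mathbb E\kappa_i(X_i).$$

The chain rule and (5) give

$$\mathrm{KL}\Big(P_{Y_{\mathcal B}}\Big\|\prod_{j\in\mathcal B}q_j\Big)+\sum_{i\in\mathcal A}\Delta_i\le\Delta.\tag{9}$$

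*Step 1: one sub-channel.* Fix $i\in\mathcal A$ and a vector $b$ with $b^T\mathsf Vb=1$, and let $\xi=b^TV$. Gaussian integration by parts, conditionally on $X$, gives the exact identity

$$\mathbb E[f_i(Y_i)\xi]=-\mathbb E[\kappa_i(X_i)X_i\xi]+\mathbb E[\nabla f_i(Y_i)]\,\mathsf R_{i\mathcal B}b.\tag{10}$$

Given $X$, the variable $\xi$ is Gaussian, so $\mathbb E[\xi^4|X]\le3\,\mathbb E[\xi^2|X]^2$. Conditional Cauchy–Schwarz and Lemma 1 give $\mathbb E|f_i(Y_i)\xi|^2\le cL^2$. Under $q_i\otimes P_V$ the same bound holds and the mean is zero. By (7), the left side of (10) has norm at most $cL\sqrt{\Delta_i}$.

Since $\kappa_i^2\le d\kappa_i$, the first term on the right has norm at most $A\sqrt{d\Delta_i}$. For the last term, (7) gives

$$\|\mathbb E\nabla f_i(Y_i)-\mathbb E_{q_i}\nabla f_i\|\le cL\sqrt{\Delta_i},$$

and $|\mathsf R_{i\mathcal B}b|=|\mathbb E[Z_i\xi]|\le1$. It follows that $m|\mathsf R_{i\mathcal B}b|\le cL\sqrt{\Delta_i}$.

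This bounds the operator norm of $\mathsf R_{i\mathcal B}\mathsf V^{-1/2}$, whose rank is at most $d$. Summing over $i$,

$$\|\mathsf R_{\mathcal{AB}}\mathsf V^{-1/2}\|_F^2\le cL^2m^{-2}\Delta.\tag{11}$$

*Step 2: the output covariance.* Order $\mathcal B$. Let $V_j'$ be the conditional mean of $V_j$ given the earlier blocks, and put $V''=V-V'$. The blocks of $V''$ are uncorrelated, and each has covariance at most $L^2\mathsf I$. By (8), (9) and the chain rule, $\mathbb E|V'|^2\le2L^2\Delta$. Therefore, whenever $\|\mathsf T\|\le1$,

$$\|\mathsf T\mathsf V^{1/2}\|_F^2=\mathbb E|\mathsf TV|^2\le2L^2\|\mathsf T\|_F^2+4L^2\Delta.\tag{12}$$

Obtain $\mathsf T$ from $\mathsf R_{\mathcal{AB}}$ by replacing each singular value $s_k$ with $\min(s_k,1)$. Put

$$\Omega=\operatorname{tr}(\mathsf R_{\mathcal{AB}}\mathsf T^T)=\sum_ks_k\min(s_k,1)\ge\|\mathsf T\|_F^2.$$

By Cauchy–Schwarz, (11) and (12), we have $\Omega^2\le\Gamma\Delta(\Omega+\Delta)$ with $\Gamma=cL^4m^{-2}\ge1$. Hence $\Omega\le2\Gamma\Delta$. This also holds when $\mathcal A$ or $\mathcal B$ is empty, since then $\Omega=0$.

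*Step 3: averaging over partitions.* Let $\omega(t)=t^2$ for $|t|\le1$, and $\omega(t)=2|t|-1$ otherwise. This function is convex, and $\psi\le\omega$ on $[-1/2,\infty)$.

Let $\mathsf R'$ keep only those blocks of $\mathsf R$ that cross the partition. Its nonzero eigenvalues are $\pm s_k$, so $\operatorname{tr}\omega(\mathsf R')\le4\Omega\le8\Gamma\Delta$. For a uniformly random partition, the mean of $\mathsf R'$ is $\mathsf R/2$. Convexity of the trace function and (4) give

$$2\Phi\le\operatorname{tr}\omega(\mathsf R/2)\le8\Gamma\Delta.\tag{13}$$

The input was arbitrary, so the theorem follows. ∎

*Remark 1.* When $m>0$, equality holds in (1) if and only if $\mathsf H^T\mathsf H$ is block diagonal.

*Remark 2.* The theorem has no analogue for the average constraints $\mathbb EX_iX_i^T\preceq p\mathsf I$. If $p\ge\|\mathsf R\|$, the Gaussian input with covariance $p\mathsf I-\mathsf R$ makes the outputs independent. The bound corresponding to (1) is then attained.

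### B. Lower Bound

The natural input $\prod_i\mu_i$ may be discrete, and its deficit can then diverge as $\Sigma$ becomes singular. We show that $r$ small eigenvalues can be handled by changing the input on at most $2r$ subsets, even when the eigenvectors are spread over all antennas. The subsets are selected by greedy removal, a device used for matrix subset selection in [13].

**Lemma 2.** *Assume $m>0$ and $\delta<\infty$. Let $\mathsf U$ be an $N\times r$ matrix with orthonormal columns, where $r\ge1$, and let $k_0=\min(2r,K)$. The subsets can be relabeled so that the following holds. If the $X_i$ are independent, uniform on $\mathcal S_i$ for $i\le k_0$, and distributed as $\mu_i$ otherwise, then $Y'=X+G/\sqrt2$ satisfies*

$$h(\mathsf U^TX\mid Y')\ge\frac r2\log(\pi em)-2r\delta-\frac{3r}{m^2}.$$

*Proof.* Let $\mathsf U_i$ be the row blocks of $\mathsf U$. Put $\mathsf M_i=\mathsf U_i^T\mathsf U_i$ and $\mathsf Q_k=\sum_{i\le k}\mathsf M_i$, so that $\mathsf Q_K=\mathsf I$.

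*Step 1: the labels.* Assign labels from $K$ downward. Suppose that $k>2r$ subsets remain and that their sum $\mathsf Q_k$ is invertible. The numbers $\operatorname{tr}(\mathsf Q_k^{-1}\mathsf M_i)$ sum to $r$, so one of them is at most $r/k<1/2$. Give that subset the label $k$. Then $\mathsf Q_{k-1}\succeq\mathsf Q_k/2\succ0$, and

$$\operatorname{tr}(\mathsf Q_{k-1}^{-1}\mathsf M_k)\le2r/k\qquad(k>k_0).\tag{14}$$

*Step 2: reduction to random signs.* For $i>k_0$, draw $X_i^+$ and $X_i^-$ independently from the posterior given $Y_i'$. Realize $X_i$ by choosing between them with an independent fair sign $\epsilon_i$. Put $B_i=(X_i^+-X_i^-)/2$. Then $\mathbb EB_iB_i^T\succeq\frac m2\mathsf I$.

Both $X_i^\pm-Y_i'$ have law $\mathcal N(0,\mathsf I/2)$. Hence $\mathbb E(u^TB_i)^4\le3/4$ for unit vectors $u$. By diagonalization and Minkowski's inequality,

$$\mathbb E(B_i^T\mathsf PB_i)^2\le\tfrac34(\operatorname{tr}\mathsf P)^2\qquad\text{for all }\mathsf P\succeq0.\tag{15}$$

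Let $\mathcal W$ consist of $Y'$ and all the pairs $X_i^\pm$. For $k\ge k_0$, define

$$S_k=\sum_{i\le k_0}\mathsf U_i^T(X_i-Y_i')+\sum_{k_0<i\le k}\epsilon_i\mathsf U_i^TB_i.$$

Its covariance satisfies $\Lambda_k\succeq\frac m2\mathsf Q_k$. Set

$$\gamma_k=\tfrac12\log\det(2\pi e\Lambda_k)-h(S_k\mid\mathcal W).$$

The vector $\mathsf U^TX-S_K$ is a function of $\mathcal W$, so

$$h(\mathsf U^TX|Y')\ge h(S_K|\mathcal W)\ge\tfrac r2\log(\pi em)-\gamma_K.$$

*Step 3: bounding $\gamma_K$.* The vector $S_{k_0}$ is Gaussian, and it is a function of $G_1,\dots,G_{k_0}$. Thus

$$\gamma_{k_0}=I(S_{k_0};\mathcal W)\le\sum_{i\le k_0}I(G_i;Y_i')=\sum_{i\le k_0}\big(h(Y_i')-\log\mathrm{Vol}(\mathcal S_i)\big)\le2r\delta.$$

For $k>k_0$, put $a=\mathsf U_k^TB_k$ and $\tau=a^T\Lambda_{k-1}^{-1}a$. The sign $\epsilon_k$ is independent of $(\mathcal W,S_{k-1})$, so

$$h(S_k|\mathcal W)-h(S_{k-1}|\mathcal W)=I(\epsilon_k;S_k,\mathcal W)\ge I(\epsilon_k;S_k\mid a).$$

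Given $a$, the statistic $a^T\Lambda_{k-1}^{-1}S_k$ equals $\tau\epsilon_k$ plus independent noise of variance $\tau$. Pinsker's inequality and comparison with the best linear estimator give

$$I(\epsilon_k;S_k|a)\ge\tfrac12\mathbb E\big[\mathbb E[\epsilon_k|S_k,a]^2\big]\ge\tfrac12\mathbb E\frac{\tau}{1+\tau}\ge\tfrac12\mathbb E[\tau-\tau^2].$$

On the other hand, $\log\det\Lambda_k-\log\det\Lambda_{k-1}\le\mathbb E\tau$. By (15) and (14),

$$\gamma_k-\gamma_{k-1}\le\tfrac12\mathbb E\tau^2\le\tfrac38\big(\operatorname{tr}\Lambda_{k-1}^{-1}\mathsf M_k\big)^2\le\frac{6r^2}{m^2k^2}.$$

The sum over $k>2r$ is at most $3r/m^2$. ∎

**Theorem 2.** *If $m>0$ and $\delta<\infty$, then*

$$C\ge\overline C-216\,(\delta+m^{-2})\,\Phi.$$

*This rate is achieved with inputs that are independent across subsets.*

*Proof.* Let the columns of $\mathsf U$ be orthonormal eigenvectors for the $r$ eigenvalues of $\Sigma$ below $1/2$. Use the input of Lemma 2, or $\prod_i\mu_i$ if $r=0$.

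Let $W$ be an independent Gaussian vector in the range of $\mathsf U$ that raises these $r$ eigenvalues to $1$. Put $Z^+=Z+W$ and $Y^+=Y+W$. Since the $X_i$ are independent, data processing gives

$$\sum_ih(Y_i^+)-h(Y^+)\le\mathrm{KL}\Big(P_{Z^+}\Big\|\prod_iP_{Z_i^+}\Big)\le\mathrm{KL}\big(P_{Z^+}\|\mathcal N(0,\mathsf I)\big)=\frac12\sum_{\lambda_k\ge1/2}\psi(\lambda_k-1).$$

Moreover, $\sum_ih(Y_i^+)\ge\sum_ih(Y_i)\ge\sum_ih_i-2r\delta$.

It remains to bound $h(Y^+)-h(Y)=I(W;Y^+)$ when $r\ge1$. On the orthogonal complement of the range of $\mathsf U$, the covariance of $Z$ is at least $\mathsf I/2$. We may therefore generate $Y^+$ from the pair $(Y',\mathsf U^T(X+W))$ and further independent noise. Hence

$$I(W;Y^+)\le h(\mathsf U^T(X+W)\mid Y')-h(\mathsf U^TX\mid Y').$$

The first entropy is at most $\frac r2\log(3\pi e)$, because $\mathsf U^T(X-Y'+W)$ has covariance at most $\frac32\mathsf I$. Apply Lemma 2 to the second, and use $\frac12\log(3/m)\le m^{-2}$. By (5),

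$$\Delta\le\frac12\sum_{\lambda_k\ge1/2}\psi(\lambda_k-1)+4r(\delta+m^{-2}).$$

Comparing derivatives gives $\psi(t)\le6\psi(t/2)$ for $t\ge-1/2$. Each eigenvalue below $1/2$ contributes more than $\frac12\psi(-1/4)>1/54$ to $\Phi$. The theorem now follows from (4). ∎

## IV. Per-Antenna Constraint

Let every antenna have its own amplifier. For real antennas, put $d=1$. For complex antennas with a complex channel matrix and circularly symmetric noise, put $d=2$. In both cases $\mathsf D_i$ is a multiple of the identity. Thus $\mathcal S_i$ is a centered ball, whose radius $A_i$ is the peak amplitude divided by the noise standard deviation after channel inversion. The laws $\mu_i$ are isotropic.

**Corollary 1.** *Suppose that $a\le A_i\le A$ for all $i$, where $0<a\le1\le A$. There is an absolute constant $c$ such that*

$$\frac{a^4}{cA^4}\,\Phi\le\overline C-C\le\frac c{a^4}\,\Phi.$$

*Proof.* Constants are absolute. Consider a ball of radius $\rho$, and put $\rho_1=\min(\rho,1)$. The Gaussian maximum-entropy bound shows that $\delta=c+d\log(1/\rho_1)$ is admissible for this ball. By Theorems 1 and 2, it suffices to show that $m=\rho_1^2/c$ is admissible too.

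The capacity $C(\rho)$ of the ball is continuous and strictly increasing. It is asymptotic to $\rho^2/2$ at zero, and $C(\rho)-d\log\rho$ converges at infinity [8, Lemma 1]. Hence $C(\rho)-C(\rho/2)\ge\rho_1^2/c$. For the optimal input $X$, the I-MMSE identity [14] gives

$$C(\rho)-C(\rho/2)\le I(X;X+G)-I(X;X+2G)\le\tfrac38\,\mathbb E\operatorname{tr}\mathrm{Cov}(X\mid X+2G).$$

Realize $X$ as a fair choice between two independent posterior samples given $X+2G$, and let $B$ be their difference. Then $\mathbb E|B|^2\ge\rho_1^2/c$. Also $\mathbb E|B|^4\le c\rho_1^4$, because $|B|\le2\rho$ and $B$ is a difference of two $\mathcal N(0,4\mathsf I)$ vectors. So $\mathbb E[|B|^2;\,|B|\le c']\ge\rho_1^2/c$ for some absolute $c'$.

Now reveal both samples and a second observation of $X$ with independent noise of variance $4/7$. When $|B|\le c'$, the MMSE of the remaining binary problem is at least $|B|^2/c$. The two observations together are equivalent to one with noise variance $1/2$. Isotropy completes the proof. ∎

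*Remark 3.* Take $N\ge2$ real antennas with $A_i=1$ and $\Sigma=(1+t)\mathsf I-t\mathbf 1\mathbf 1^T$, where $0<t<1/(N-1)$. Then $\Phi\le\|\mathsf R\|_F^2/8\le1/4$, so $\overline C$ is within an absolute constant of capacity for all $N$ and $t$. In contrast, $F\to\infty$ as $t\to1/(N-1)$. The EPI bound falls short of $\overline C$ by at least $N[h_1-\frac12\log(2\pi e+4)]$, a positive multiple of $N$.

### A. Exact Constant for Weak Coupling

Let all $A_i=A$, and drop the index from $\mu,q,\kappa$. We say that $A$ is in the *constant-envelope regime* if $\kappa>0$ in the open ball. Then $\mu$ is uniform on the sphere.

This holds for $0<A\le\sqrt d$, since (6) then makes the nonnegative function $\kappa$ strictly superharmonic. The proofs of [4, Thms. 2 and 4] extend it to all $A$ below the single-sphere threshold, which is about $1.666$ for $d=1$.

Let $p=A^2/d$, and let $m_1$ be the MMSE per dimension of $X\sim\mu$ given $X+G$. Define

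$$\eta=(1-m_1)^2-\frac{m_1^4}{(p-m_1)^2},\qquad\varepsilon=\max_i\sum_{j\ne i}\|\mathsf R_{ij}\|_F.$$

**Theorem 3.** *In the constant-envelope regime there are $c,\varepsilon_0>0$, depending only on $d$ and $A$, such that for every $K$ and every channel with $\varepsilon\le\varepsilon_0$,*

$$\big|\overline C-C-\eta F\big|\le c\,\varepsilon F.$$

*Proof.* Constants depend only on $d$ and $A$. Put

$$\rho_{ij}=\|\mathsf R_{ij}\|_F,\qquad r_i^2=\sum_j\rho_{ij}^2\le\varepsilon^2,\qquad S=\sum_{j<i}\rho_{ij}^2.$$

By the Schur test, $\mathsf R$ and its lower block-triangular part $\mathsf R^-$ have norm at most $\varepsilon$. Thus $F=(1+O(\varepsilon))S/2$.

For an input with deficit $\Delta$, now write $\Delta_i=\mathbb E\,\mathrm{KL}(P_{Y_i|Y_{<i}}\|q)$. Then $\Delta=\sum_i(\Delta_i+\mathbb E\kappa(X_i))$, and

$$\sum_ir_i^2\sqrt{\Delta_i}\le\varepsilon(S+\Delta).\tag{16}$$

*Step 1: splitting the score.* Let $\hat x(y)$ be the posterior mean under $\mu$. It is bounded, as are its first two derivatives. Put

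$$\beta=\frac{m_1}{p-m_1},\qquad s(y)=y-\hat x(y),\qquad t=\beta\hat x,\qquad w=s-t.$$

Let $J=1-m_1$ and $\alpha=\beta m_1$, so that $\eta=J^2-\alpha^2$. Under $q$, the three fields are centered. Isotropy and integration by parts give

$$\mathbb Ess^T=\mathbb E\nabla s=J\mathsf I,\qquad\mathbb Ett^T=\mathbb Ets^T=\mathbb E\nabla t=\alpha\mathsf I,\qquad\mathbb Ewt^T=0.\tag{17}$$

The radial field $\bar w(x)=\mathbb Ew(x+G)$ satisfies $\mathbb E_\mu[X^T\bar w(X)]=\mathbb E_q[\hat x^Tw]=0$. It therefore vanishes on the sphere.

Differentiate $\mathbb Ef(x+G)=-\kappa(x)x$, average over $\mu$ and take the trace. This shows that the radial derivative of $\kappa$ on the sphere is $-dm_1/A<0$. Since $\kappa>0$ inside,

$$|\bar w(x)|\le c\,\kappa(x)\qquad(|x|\le A).\tag{18}$$

*Step 2: a common test function.* Define

$$\sigma_i=\sum_{j<i}\mathsf R_{ij}s(Y_j),\qquad\tau_i=\sum_{j<i}\mathsf R_{ij}w(Y_j),$$

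$$T_i(y)=w(y)^T\sigma_i+t(y)^T\tau_i=\sum_{j<i}\big[s(y)^T\mathsf R_{ij}s(Y_j)-t(y)^T\mathsf R_{ij}t(Y_j)\big].$$

For a random function $T$, write $\|T\|_k^k=\mathbb E\int|T(y)|^kq(y)\,dy$.

Split $s(Y_j)=s_j'+s_j''$, where $s_j'=\mathbb E[s(Y_j)|Y_{<j}]$. By (8), $\mathbb E|s_j'|^2\le c\min(\Delta_j,1)$. The $s_j''$ are uncorrelated, and by (7) their covariances are $J\mathsf I+O(\sqrt{\Delta_j})$. Using $\|\mathsf R^-\|\le\varepsilon$ and (16),

$$\sum_i\mathbb E|\sigma_i|^2=\mathbb E|\mathsf R^-(s'+s'')|^2=JS+O(\varepsilon)(S+\Delta).$$

The same holds for $\tau_i$, with $J-\alpha$ in place of $J$. By (17), every admissible input satisfies

$$\sum_i\|T_i\|_2^2=\eta S+O(\varepsilon)(S+\Delta).\tag{19}$$

*Step 3: converse.* The pair $(w,t)$ is centered and sub-Gaussian under $q$. The Donsker–Varadhan inequality therefore gives

$$\Delta_i\ge\mathbb ET_i(Y_i)-\tfrac12\|T_i\|_2^2-c\,\mathbb E(|\sigma_i|^3+|\tau_i|^3).\tag{20}$$

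Given $X$, the vector $\sigma_i$ has mean $O(\varepsilon)$ and is an $O(r_i)$-Lipschitz function of $Z$. Gaussian concentration gives $\mathbb E|\sigma_i|^3\le c\varepsilon(\mathbb E|\sigma_i|^2+r_i^2)$, and likewise for $\tau_i$.

To evaluate $\mathbb ET_i(Y_i)$, fix $j<i$ and put

$$\phi(y,y')=w(y)^T\mathsf R_{ij}s(y')+t(y)^T\mathsf R_{ij}w(y'),\qquad\mathcal L=\nabla_y^T\mathsf R_{ij}\nabla_{y'}.$$

Let $\mathbb E_\theta$ average over $(Y_i,Y_j)$ with the same input and with noise cross-covariance $\theta\mathsf R_{ij}$. Gaussian interpolation gives $\frac d{d\theta}\mathbb E_\theta\phi=\mathbb E_\theta\mathcal L\phi$. Since $|\mathcal L^2\phi|\le c\rho_{ij}^3$,

$$\mathbb E_1\phi=\mathbb E_0\phi+\mathbb E_1\mathcal L\phi+O(\rho_{ij}^3).$$

By (18), $|\mathbb E_0\phi|\le c\rho_{ij}\,\mathbb E[\kappa(X_i)+\kappa(X_j)]$. The function $\mathcal L\phi$ is bounded by $c\rho_{ij}^2$, and by (17) its mean under $q\otimes q$ is $\eta\rho_{ij}^2$. Since $\mathrm{KL}(P_{Y_iY_j}\|q\otimes q)\le\Delta_i+\Delta_j$, Pinsker's inequality and (16) give

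$$\sum_i\mathbb ET_i(Y_i)=\eta S+O(\varepsilon)(S+\Delta).$$

With (19) and (20), this proves $\Delta\ge(\eta/2-c\varepsilon)S$.

*Step 4: an input attaining the bound.* Generate the blocks in order. Given $X_{<i}$, let $X_i$ have the law

$$(1+x^Tb_i)\,\mu(dx),\qquad b_i=-\beta^2\sum_{j<i}\mathsf R_{ij}X_j.$$

Since $|b_i|\le c\varepsilon$, this is a probability law on the sphere. Hence $\Delta=\sum_i\Delta_i$.

We have $\mathbb E[X_i|X_{<i}]=pb_i$. The splitting used in Step 2 gives $\mathbb E|b|^2\le cS+c\varepsilon^2\,\mathbb E|b|^2$, so $\mathbb E|b|^2\le cS$. Consequently,

$$\mathrm{KL}\big(P_{XZ}\,\|\,\mu^{\otimes K}\otimes\mathcal N(0,\mathsf I)\big)\le p\,\mathbb E|b|^2+F\le cS.$$

Under the reference law, the posterior of $X$ given $Y$ is a product with means $\hat x(Y_j)$. Define

$$\nu_j=\mathbb E[X_j|Y]-\hat x(Y_j)=s(Y_j)-\mathbb E[Z_j|Y].$$

The chain rule and Pinsker's inequality give $\mathbb E|\nu|^2\le cS$. Hence

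$$\mathbb E|\mathsf R^-\nu|^2\le c\varepsilon^2S.\tag{21}$$

Let $\zeta_i=\mathbb E[Z_i|Z_{<i}]$. This Gaussian vector satisfies $\mathbb E|\zeta_i|^2\le2r_i^2$. It differs from $\sum_{j<i}\mathsf R_{ij}Z_j$ by $O(\varepsilon r_i)$ in root mean square.

Given $(X_{<i},Z_{<i})$, the noise $Z_i$ is independent of $X_i$ and has law $\mathcal N(\zeta_i,\mathsf I-\mathrm{Cov}\,\zeta_i)$. Its log-likelihood ratio with respect to $\mathcal N(0,\mathsf I)$ at $z$ is

$$z^T\zeta_i+O\big(|\zeta_i|^2+r_i^2(1+|z|^2)\big).$$

Exponentiate at $z=y-x$, multiply by $1+x^Tb_i$, and average over the $\mu$-posterior of $x$ given $y$. The conditional density of $Y_i$, divided by $q(y)$, is then

$$1+\hat x(y)^Tb_i+s(y)^T\zeta_i+E_i(y),\tag{22}$$

$$|E_i(y)|\le c\,(|b_i|^2+|\zeta_i|^2+r_i^2)\,e^{c|\zeta_i|^2+|y|^2/10}.$$

The vectors $b_i$ and $\zeta_i$ are independent. Hence, for small $\varepsilon_0$, we have $\sum_i\|E_i\|_2^2\le c\varepsilon^2S$ and $\sum_i\|E_i\|_3^3\le c\varepsilon S$.

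Let $1+\chi_i$ be the density of $P_{Y_i|Y_{<i}}$ with respect to $q$. It is the conditional mean of (22) given $Y_{<i}$. Conditioning contracts the norms, so these estimates and (21) give

$$\sum_i\|\chi_i-T_i\|_2^2\le c\varepsilon^2S,\qquad\sum_i\|\chi_i\|_3^3\le c\varepsilon S.$$

For $x\ge-1$, we have $(1+x)\log(1+x)-x\le(x^2+|x|^3)/2$. Therefore

$$\Delta\le\tfrac12(1+\varepsilon)\sum_i\|T_i\|_2^2+c\varepsilon S.$$

By (19), $\Delta\le(\eta/2+c\varepsilon)S$. Together with Step 3, this proves the theorem. ∎

*Remark 4.* For real antennas,

$$m_1=p\big(1-\mathbb E\tanh(p+\sqrt pG)\big)=p-p^2+p^3-\tfrac53p^4+O(p^5),$$

so $\eta=\frac43A^4+O(A^6)$ as $A\to0$. Since $F/\Phi\to4$ as $\varepsilon\to0$, the factor $a^4$ on the left side of Corollary 1 has the optimal order. At $A=1$, one has $m_1\approx0.45$ and $\eta\approx0.17$. For weak coupling at this amplitude, about $17\%$ of the term $F$ can be removed from (1), and the rest is achievable.

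## V. Conclusion

For compact sub-regions of positive volume with nondegenerate optimal inputs, the antenna-subset bound of [8] exceeds the capacity by an amount of order $\Phi$. The constants depend only on the normalized sub-channels. Under these assumptions, the bound is exact only for decoupled subsets, and independent inputs attain the optimal order of the gap. For weakly coupled antennas with a common amplitude in the constant-envelope regime, the gap is asymptotic to $\eta F$, uniformly in the number of antennas. The best dependence of the constants on the amplitude at high SNR is not settled here.

## References

[1] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, 1971.

[2] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

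[3] B. Rassouli and B. Clerckx, "On the capacity of vector Gaussian channels with bounded inputs," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] A. Dytso, M. Al, H. V. Poor, and S. Shamai, "On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1804.08524.

[5] A. Dytso, M. Goldenbaum, S. Shamai, and H. V. Poor, "Upper and lower bounds on the capacity of amplitude-constrained MIMO channels," in *Proc. IEEE GLOBECOM*, 2017.

[6] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints," arXiv:2111.13179, 2021.

[7] L. Kostal, "Information capacity in the weak-signal approximation," *Phys. Rev. E*, vol. 82, 026115, 2010.

[8] A. Favano, M. Ferrari, M. Magarini, and L. Barletta, "The capacity of fading vector Gaussian channels under amplitude constraints on antenna subsets," arXiv:2207.01266, 2022.

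[9] L. Li, S. M. Moser, L. Wang, and M. Wigger, "On the capacity of MIMO optical wireless channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[10] J. Wolfowitz, "Memory increases capacity," *Inf. Control*, vol. 11, 1967.

[11] A. Dytso, M. Goldenbaum, H. V. Poor, and S. Shamai, "Amplitude constrained MIMO channels: Properties of optimal input distributions and bounds on the capacity," *Entropy*, vol. 21, 200, 2019.

[12] I M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

[13] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
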